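\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Reg}{\mathcal R}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\dd}{\,\mathrm d}

\title{Minimax Regret for Prediction with Expert Advice\\ under Arbitrary Tails and Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimax pseudo-regret of prediction with expert advice is known when all experts obey one common moment bound. We determine it, up to universal constants, for arbitrary tails and arbitrary dependence between experts. Let $\xi$ be any integrable random vector in $\R^K$, and suppose that the differences between experts' losses have conditional tails no heavier than the corresponding differences of $\xi$. For every $K$ and every horizon $T$, the minimax regret is of the order of an explicit entropy integral built from truncated second moments of these differences. The lower bound uses an adversary that only flips the signs of independent copies of $\xi$. The upper bound is attained by a clipped chaining algorithm and has a high-probability version. As consequences, we obtain the minimax regret when each expert has its own tail, and when $(1+\epsilon)$-moments of differences are bounded by an arbitrary metric. The latter rate is attained without knowing $\epsilon$ or the moment bound. We also show that Gaussian width governs online convex optimization under a second-moment bound on every convex set.
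\end{abstract}

\section{Introduction}

This paper concerns prediction with expert advice \citep{CL06} when losses may be unbounded. In each of $T$ rounds a learner picks a distribution $p_t$ over $K\ge2$ experts, then sees a loss vector $\ell_t\in\R^K$ and pays $\ip{p_t,\ell_t}$. Performance is measured by the pseudo-regret, called regret below:
\[
\Reg_T=\max_{i\in[K]}\E\sum_{t=1}^T r_t(i),\qquad r_t(i)=\ip{p_t,\ell_t}-\ell_t(i).
\]

Suppose, for example, that the experts are trading strategies. Their losses are heavy-tailed, but not equally so. They are also dependent, since two strategies holding nearly the same assets suffer nearly the same crashes. Such dependence is present whenever the experts are points of a convex set or members of a function class.

The closest earlier result is that of \citet{SI26}, who extend \citet{MEH25}. If every loss has conditional $(1+\epsilon)$-moment at most $\theta$, they show that the minimax regret is of order $(\theta T)^{\frac1{1+\epsilon}}(\log K)^{\frac\epsilon{1+\epsilon}}$ for $T\ge\log K$, and they attain this rate without knowing $\epsilon$ or $\theta$. This rate need not be sharp when the tails are not of power type, when they differ between experts, or when experts resemble one another. For infinite classes it gives no bound.

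For bounded losses, structure is usually measured by Rademacher complexities. These give the wrong answer under heavy tails. If each expert independently has a loss of size $(\theta KT)^{\frac1{1+\epsilon}}$ with probability $1/(KT)$, the Rademacher complexity is polynomial in $K$, although the regret is only logarithmic in $K$. A different complexity measure is needed, which leads to three questions.
\begin{enumerate}[label=(Q\arabic*),itemsep=0pt]
\item What is the minimax regret for arbitrary tails and arbitrary dependence?
\item Does one algorithmic scheme attain it in all cases?
\item Does adaptation to $\epsilon$ and $\theta$ survive when the experts have a geometry?
\end{enumerate}

\subsection{Contributions}

We describe tails and dependence by a reference vector $\xi\in\R^K$, of which only integrability is required. Put
\begin{equation}\label{eq:phi}
\varphi^\xi_b(i,j)=T\,\E\min\Big\{\frac{(\xi(i)-\xi(j))^2}{b^2},\,1\Big\},\qquad b>0.
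\end{equation}
Our main result (Theorem~\ref{thm:main}) is that, over all loss processes whose pairwise differences are dominated by those of $\xi$,
\begin{equation}\label{eq:main}
\text{minimax regret}\ \asymp\ \min_{\nu\in\Delta_K}\max_{i\in[K]}\int_0^\infty-\log\sum_{j=1}^K\nu(j)\,e^{-\varphi^\xi_b(i,j)}\dd b .
\end{equation}
The constants are universal, and the formula holds for all $K$, $T$ and $\xi$. Table~\ref{tab} lists its consequences.

\begin{table}[t]
\centering\small
\caption{Earlier bounds and our results. Here $\alpha=\epsilon/(1+\epsilon)$, $\bar d$ is the diameter of the metric $d$, and $w$ is Gaussian width. The first earlier bound follows from \citet{SI26} and the second from online gradient descent. The last column gives minimax rates.}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Condition on the losses & Earlier upper bound & This paper\\
\midrule
Dominated by any $\xi$ & --- & Formula \eqref{eq:main} (Theorem~\ref{thm:main})\\
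A separate tail for each expert & --- & Formula \eqref{eq:marg} (Corollary~\ref{cor:marg})\\
Moments bounded by a metric & $(\theta T)^{1-\alpha}\,\bar d\,(\log K)^\alpha$ & $(\theta T)^{1-\alpha}\gamma_{\alpha,T}(d)$ (Theorems~\ref{thm:metlow}, \ref{thm:adapt})\\
Convex on $W\subset\R^n$, $\E_t[g_tg_t^\top]\preceq\Sigma$ & $\operatorname{diam}(W)\sqrt{T\operatorname{tr}\Sigma}$ & $\sqrt T\,w(\Sigma^{1/2}W)$ for $T\ge n$ (Corollary~\ref{cor:oco})\\
\bottomrule
\end{tabular}
\end{table}

The main difficulty is the lower bound. A direct use of Fano's inequality captures one scale $b$, whereas \eqref{eq:main} adds up all scales. An adversary must exploit them together, without letting the fine scales reveal the hidden best expert too early. It must also respect the tail condition in every round, given the past. We construct, by a separation argument, a bounded bias on the sign of the next loss vector that uses up at most a $1/(2T)$ fraction of the mutual information in \emph{every} channel from the hidden expert. One round therefore costs only a small fraction of each scale.

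For (Q2), we give a nested exponential-weights algorithm that clips differences between experts at $O(\log\log K)$ scales. For (Q3), we show that under metric moment conditions the optimal rate is attained without knowing $\epsilon$ or $\theta$, with a constant of order $1/\epsilon$.

\section{Preliminaries}

\paragraph{Notation}
We write $[K]=\{1,\dots,K\}$, $\Delta_K$ for the probability simplex, $a\wedge b=\min\{a,b\}$, and $\operatorname{clip}_a$ for projection onto $[-a,a]$. Mutual information is denoted by $I$, and $B(i,r)$ is a closed ball. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ stand for universal constants only. We often use the identity
\begin{equation}\label{eq:id}
\int_0^\infty\Big(\frac{u^2}{b^2}\wedge1\Big)\dd b=2|u|.
\end{equation}

\subsection{Setting}

Let $\mathcal F_{t-1}$ be the history before round $t$, including the learner's random seed. The choice $p_t$ is $\mathcal F_{t-1}$-measurable, and $\E_t,\PP_t$ denote conditioning on $\mathcal F_{t-1}$.

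A \emph{profile} is a family $\varphi=(\varphi_b)_{b>0}$ such that each $\sqrt{\varphi_b}$ is a pseudometric on $[K]$ and each map $b\mapsto\varphi_b(i,j)$ is nonincreasing and integrable. By Minkowski's inequality and \eqref{eq:id}, the family $\varphi^\xi$ in \eqref{eq:phi} is a profile whenever $\xi$ is integrable.

\begin{assumption}\label{asp:dom}
For all $t\in[T]$, $i,j\in[K]$ and $b>0$,
\[
T\,\E_t\Big[\frac{(\ell_t(i)-\ell_t(j))^2}{b^2}\wedge1\Big]\le\varphi_b(i,j).
\]
\end{assumption}

This holds with $\varphi=\varphi^\xi$ if $\PP_t(|\ell_t(i)-\ell_t(j)|>s)\le\PP(|\xi(i)-\xi(j)|>s)$ for all $s$. A much smaller class consists of the \emph{sign instances} of $\xi$. In these, $\ell_t=-\sigma_t\xi_t$, where $\xi_t$ is a copy of $\xi$ independent of $\mathcal F_{t-1}$, and the random sign $\sigma_t$ may depend on $\xi_t$ and on the past.

\paragraph{The complexity measure}
For a profile $\varphi$, define
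\[
F_b(i,\nu)=-\log\sum_j\nu(j)e^{-\varphi_b(i,j)},\qquad
\Gamma(\varphi)=\min_{\nu\in\Delta_K}\max_i\int_0^\infty F_b(i,\nu)\dd b .
\]
The function $F_b(i,\nu)$ is nonincreasing in $b$, is convex and continuous in $\nu$, and lies between $0$ and $\sum_j\nu(j)\varphi_b(i,j)$. Jensen's inequality gives $\Gamma(A\varphi)\le A\Gamma(\varphi)$ for $A\ge1$. For $\Lambda\ge1$ we also set
\[
D_\Lambda=\max_{i,j}\int_0^\infty(\varphi_b(i,j)\wedge\Lambda)\dd b .
\]

\begin{lemma}\label{lem:two}
Every profile satisfies $D_1\le6\Gamma(\varphi)$.
\end{lemma}
\begin{proof}
For every $k$ we have $\varphi_b(i,k)+\varphi_b(j,k)\ge\varphi_b(i,j)/2$. Since $e^{-x}+e^{-y}\le1+e^{-x-y}$ for $x,y\ge0$, averaging over $k\sim\nu$ gives $e^{-F_b(i,\nu)}+e^{-F_b(j,\nu)}\le1+e^{-\varphi_b(i,j)/2}$. Hence $F_b(i,\nu)+F_b(j,\nu)\ge1-e^{-\varphi_b(i,j)/2}\ge(\varphi_b(i,j)\wedge1)/3$. Integrate over $b$.
\end{proof}

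\paragraph{Metric moment conditions}
Let $d$ be a metric on $[K]$ with diameter $\bar d$. Let $\epsilon\in(0,1]$, $\theta>0$ and $\alpha=\epsilon/(1+\epsilon)$.

\begin{assumption}\label{asp:met}
For all $t,i,j$, we have $\E_t|\ell_t(i)-\ell_t(j)|^{1+\epsilon}\le\theta\,d(i,j)^{1+\epsilon}$.
\end{assumption}

The relevant quantity is a truncated majorizing-measure functional,
\[
\gamma_{\alpha,T}(d)=\min_{\nu\in\Delta_K}\max_i\mathcal J(i,\nu),\qquad
\mathcal J(i,\nu)=\int_0^{\bar d}\Big(T\wedge\log\frac1{\nu(B(i,r))}\Big)^{\alpha}\dd r .
\]
For the discrete metric, $\gamma_{\alpha,T}=(T\wedge\log K)^\alpha$. In that case Assumption~\ref{asp:met} is the condition of \citet{SI26}, up to a constant and a common shift of the losses.

\section{Related Work}

Apart from the two papers on heavy-tailed experts cited above, work on heavy-tailed online learning with full information mostly bounds a moment of the Euclidean norm of the gradient \citep{ZC22,Liu25b}. \citet{Z+26} also use directional moments, to sharpen the confidence term. \citet{BM25} combine robust estimators with generic chaining for uniform mean estimation from i.i.d.\ data.

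For bounded losses, minimax regret is described by sequential Rademacher complexity \citep{RST15}, which \citet{BDR21} bound from above by sequential majorizing measures. Sign instances belong to the hybrid model of i.i.d.\ inputs and adversarial labels \citep{RST11}. Chained forecasters go back to \citet{CL99}; see also \citet{GG15}. Nested exponential weights are studied by \citet{MMRZ22}.

\paragraph{Suprema of random processes}
The truncated distances \eqref{eq:phi}, and the idea of stopping a chain at its first large increment, come from Talagrand's theory of Bernoulli and infinitely divisible processes \citep{Tal21}. Its central conjectures were proved by \citet{BL14} and \citet{BM22}. The free-energy form of $\Gamma$ and its minimax duality follow \citet{Liu25a}. Lemma~\ref{lem:area} is a fixed-law version of the area argument of \citet{Zad26}; see also \citet{PZ26}.

\citet{LZ26} prove a fixed-law Bernoulli theorem. It compares a rate--distortion integral with an $\ell_1$-plus-Gaussian decomposition, and Lemma~\ref{lem:dec} is an analogue of one direction of that comparison. What is new here is the sequential adversary and the resulting characterization of regret. Remark~\ref{rem:rad} explains why results on suprema do not directly give it.

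\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:low}
Let $\xi\in\R^K$ be integrable, let $\varphi=\varphi^\xi$, and let $\mu\in\Delta_K$. For every learner, the supremum of $\Reg_T$ over the sign instances of $\xi$ is at least
\[
\frac1{320}\,\bar\Gamma(\mu),\qquad\text{where}\quad\bar\Gamma(\mu)=\sum_i\mu(i)\int_0^\infty F_b(i,\mu)\dd b .
\]
In particular, this supremum is at least $\Gamma(\varphi^\xi)/320$.
\end{theorem}

The instances do not react to the learner. The bound holds even if the learner sees $\xi_t$ before choosing $p_t$.

Suppose first that $\xi=\xi_\omega$ is defined on a finite probability space $(\Omega,P)$ with all $P(\omega)>0$. Let $\mathcal E$ be $\R^\Omega$ with the inner product $\ip{f,f'}=T\sum_\omega P(\omega)f(\omega)f'(\omega)$.

We measure the learner's uncertainty through auxiliary channels. The matrix with entries $\frac T2\E\exp(-(\xi(i)-\xi(j))^2/b^2)$ is positive semidefinite. Let $\Phi_b(i)$ be the $i$th row of its square root. Since $(x\wedge1)/2\le1-e^{-x}\le x\wedge1$ for $x\ge0$,
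\begin{equation}\label{eq:Phi}
\tfrac12\varphi_b(i,j)\le\|\Phi_b(i)-\Phi_b(j)\|^2\le\varphi_b(i,j).
\end{equation}
For $X\sim\mu$ and an independent standard Gaussian vector $Z$, set
\[
I_b(\mu)=I(X;\Phi_b(X)+Z),\qquad\Psi(\mu)=\int_0^\infty I_b(\mu)\dd b .
\]
The next two lemmas are proved in Appendix~\ref{app:low}.

\begin{lemma}\label{lem:HO}
For every $\mu\in\Delta_K$, we have $\Psi(\mu)\ge\bar\Gamma(\mu)/16$.
\end{lemma}

\begin{lemma}\label{lem:tilt}
For every $\mu\in\Delta_K$ there is $h\colon[K]\times\Omega\to[-1,1]$ with the following properties, where $X\sim\mu$ and $\omega\sim P$ are independent.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\sum_i\mu(i)h(i,\cdot)=0$.
\item $T\,\E[h(X,\omega)\xi_\omega(X)]\ge\Psi(\mu)/5$.
\item For every random variable $Y$ jointly distributed with $X$, $\ \E\big\|\E[h(X,\cdot)\mid Y]\big\|_{\mathcal E}^2\le2I(X;Y)$.
\end{enumerate}
\end{lemma}

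The key property is (iii). It holds for all channels at once, so it protects all scales at once.

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Draw a hidden expert $X\sim\mu_0=\mu$. In round $t$, let $\mu_{t-1}$ be the posterior of $X$ given $(\omega_s,\sigma_s)_{s<t}$, and let $h_t$ be the function that Lemma~\ref{lem:tilt} provides for $\mu_{t-1}$. Draw $\omega_t\sim P$ independently. Then draw a sign $\sigma_t$ with conditional mean $h_t(X,\omega_t)/2$, and put $\ell_t=-\sigma_t\xi_{\omega_t}$. For each value of $X$ this is a sign instance. Expectations below also average over $X$.

By (i), $\sigma_t$ is uniform given the past and $\omega_t$, so $\E\ip{p_t,\ell_t}=0$. By (ii),
\begin{equation}\label{eq:gain}
\E\,r_t(X)=\E[\sigma_t\xi_{\omega_t}(X)]\ge\frac{\E\Psi(\mu_{t-1})}{10T}.
\end{equation}

Now condition on the past, and let $Y=\Phi_b(X)+Z$ with fresh noise $Z$. Given $X$, the variable $Y$ is independent of $(\omega_t,\sigma_t)$. The chain rule therefore gives
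\[
\E I_b(\mu_t)=I(X;Y\mid\omega_t,\sigma_t)=I_b(\mu_{t-1})-I(Y;\sigma_t\mid\omega_t).
\]
A sign with mean $m$ has relative entropy at most $m^2$ with respect to the uniform sign. Thus, by (iii),
\[
I(Y;\sigma_t\mid\omega_t)\le\frac1{4T}\,\E\big\|\E[h_t(X,\cdot)\mid Y]\big\|_{\mathcal E}^2\le\frac{I_b(\mu_{t-1})}{2T}.
\]
Integrating over $b$ and iterating, we get $\E\Psi(\mu_t)\ge(1-\frac1{2T})^t\Psi(\mu)\ge\Psi(\mu)/2$ for $t\le T$. Summing \eqref{eq:gain} and applying Lemma~\ref{lem:HO} gives
\[
\E\sum_{t=1}^Tr_t(X)\ge\Psi(\mu)/20\ge\bar\Gamma(\mu)/320 .
\]
Some value of $X$ gives an instance with at least this regret. Appendix~\ref{app:gen} removes the assumption that $\Omega$ is finite. Finally, the minimax theorem gives
\[
\Gamma(\varphi)=\max_\mu\min_\nu\sum_i\mu(i)\int_0^\infty F_b(i,\nu)\dd b\le\max_\mu\bar\Gamma(\mu).\qedhere
\]
\end{proof}

\begin{remark}[Difference from lower bounds on suprema]\label{rem:rad}
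After averaging over $X$, the signs above are uniform and independent of each other and of the vectors $\xi_t$. The proof therefore also shows that
\begin{equation}\label{eq:rad}
\Gamma(\varphi^\xi)\le320\,\E\max_i\sum_{t=1}^T\sigma_t\xi_t(i).
\end{equation}
Inequalities of this type are known \citep{BM22,Tal21}, but they do not bound regret from below, because the maximizer is chosen after the losses are seen. A fixed-law coupling applied to the whole sample \citep{LZ26} has a different defect. Early signs may then depend on later vectors, and so Assumption~\ref{asp:dom} can fail given the past. Our proof uses neither the Bernoulli theorem nor the majorizing measure theorem.
\end{remark}

For metric moment conditions it remains to choose a suitable $\xi$. We place rare spikes on the cells of an ultrametric skeleton \citep{MN13}; see Appendix~\ref{app:metlow}.

\begin{theorem}\label{thm:metlow}
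For every $d$, $\epsilon$, $\theta$ and $T$, the minimax regret under Assumption~\ref{asp:met} is $\gtrsim(\theta T)^{\frac1{1+\epsilon}}\gamma_{\alpha,T}(d)$.
\end{theorem}

\section{Algorithms}

\subsection{Weighted Nets}

Both algorithms turn a prior into nets by the following Vitali-type selection.

\begin{lemma}\label{lem:net}
Let $\delta$ be a pseudometric on $[K]$ and let $\nu\in\Delta_K$. Suppose that $\nu(B(i,r(i)))\ge e^{-\rho(i)}$ for all $i$, where $r(i)$ is a nondecreasing function of $\rho(i)$. Then there is a map $c\colon[K]\to[K]$ with
\[
\delta(i,c(i))\le2r(i),\qquad\rho(c(i))\le\rho(i),\qquad\sum_{k\in c([K])}e^{-\rho(k)}\le1 .
\]
\end{lemma}
\begin{proof}
Scan the indices in order of nondecreasing $\rho$. If the ball of $i$ misses the balls of all indices kept so far, keep $i$ and put $c(i)=i$. Otherwise let $c(i)$ be a kept index whose ball it meets. The first two claims follow from the order of the scan. The third holds because the kept balls are disjoint.
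\end{proof}

\subsection{Clipped Chaining Algorithm}

Fix a profile $\varphi$ and a confidence parameter $\Lambda\ge1$. Let $\nu$ attain $\Gamma(\varphi)$, and put $M=\Gamma(\varphi)+D_\Lambda$. We assume $M>0$, since otherwise all experts have equal losses. Set
\[
b_n=2^{1-n}M/\Lambda,\qquad\beta_n=24b_n,\qquad N=\lceil\log_2(2+\log K)\rceil .
\]
For $1\le n<N$, let $\rho_n(i)=F_{b_n}(i,\nu)+\log2$. The definition of $F$ gives
\[
2e^{-\rho_n(i)}\le\nu\{j:\varphi_{b_n}(i,j)\le\rho_n(i)\}+e^{-\rho_n(i)} .
\]
So Lemma~\ref{lem:net} applies with $\delta=\sqrt{\varphi_{b_n}}$ and $r=\sqrt{\rho_n}$. It yields a map $c_n$ with $\varphi_{b_n}(i,c_n(i))\le4\rho_n(i)$. At the two ends, put $c_0(i)=1$, $c_N(i)=i$ and $\rho_N(i)=\log K$.

Form the tree whose nodes at depth $n$ are the sequences $(c_0(i),\dots,c_n(i))$. Its leaves are the experts. A node $A'$ at depth $n\ge1$ with last entry $k$ receives a weight $\pi(A')\propto e^{-\rho_n(k)}$, normalized among its siblings. Siblings have distinct last entries, so $\pi(A')\ge e^{-\rho_n(k)}$.

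\begin{algorithm}[t]
\caption{Clipped Chaining Hedge}\label{alg}
\begin{algorithmic}[1]
\Require The tree, the weights $\pi$, and the scales $b_n,\beta_n$.
\State $U_0(A)\gets0$ for every node $A$.
\For{$t=1,\dots,T$}
\State Descend from the root, choosing a child $A'$ at depth $n$ with probability proportional to $\pi(A')e^{-U_{t-1}(A')/\beta_n}$. Play the law $p_t$ of the leaf reached, and observe $\ell_t$.
\State $z_{t,n}(i)\gets\operatorname{clip}_{3b_n}\big(\ell_t(c_n(i))-\ell_t(c_{n-1}(i))\big)$ and $\tilde\ell_t(i)\gets\sum_{n=1}^Nz_{t,n}(i)$.
\State $U_t(i)\gets U_{t-1}(i)+\tilde\ell_t(i)$ for every leaf $i$.
\For{$n=N,\dots,1$ and every node $A$ at depth $n-1$}
\State $U_t(A)\gets-\beta_n\log\sum_{A'\text{ child of }A}\pi(A')e^{-U_t(A')/\beta_n}$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} clips differences along a chain rather than the losses themselves. A shock shared by many experts enters at a coarse level, where the threshold is high and the learning rate is low. The many fine differences are clipped harder and learned faster.

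\paragraph{Regret bounds}

\begin{theorem}\label{thm:up}
Under Assumption~\ref{asp:dom}, Algorithm~\ref{alg} with $\Lambda=1$ satisfies $\Reg_T\le C\,\Gamma(\varphi)$. With any $\Lambda\ge1$, for each fixed $i\in[K]$ and with probability at least $1-e^{-\Lambda}$,
\[
\sum_{t=1}^T\E_t[r_t(i)]\le C\big(\Gamma(\varphi)+D_\Lambda\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:up}. Together, Theorems~\ref{thm:low} and~\ref{thm:up} give our main result.

\begin{theorem}\label{thm:main}
For every $K\ge2$, $T\ge1$ and integrable $\xi\in\R^K$, the minimax regret under Assumption~\ref{asp:dom} with $\varphi=\varphi^\xi$ lies between $\Gamma(\varphi^\xi)/320$ and $C\,\Gamma(\varphi^\xi)$. The same holds for every subclass of loss processes that contains the sign instances of $\xi$.
\end{theorem}

Two consequences follow; both are proved in Appendix~\ref{app:cor}. The first concerns conditions on each expert separately.

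\begin{corollary}\label{cor:marg}
Let $\zeta_1,\dots,\zeta_K\ge0$ be integrable. Put $\psi_b(i)=T\,\E[(\zeta_i^2/b^2)\wedge1]$ and $R_i(\Lambda)=\int_0^\infty(\psi_b(i)\wedge\Lambda)\dd b$. Over all loss processes with $\PP_t(|\ell_t(i)|>s)\le\PP(\zeta_i>s)$ for all $t,i,s$, the minimax regret is
\begin{equation}\label{eq:marg}
\asymp\ R^*:=\min_{\nu\in\Delta_K}\max_iR_i\Big(1+\log\frac1{\nu(i)}\Big).
\end{equation}
\end{corollary}

We have $R_i(\Lambda)=\inf_{s>0}\{s\Lambda+\int_s^\infty\psi_b(i)\dd b\}$. For a common tail $\zeta$, the minimax regret is therefore of order
\[
\inf_{s>0}\Big\{s\log K+T\,\E\min\{\zeta^2/s,\ \zeta\}\Big\}.
\]
So the robust increment used by \citet{SI26} describes the optimal rate for every integrable tail.

The second consequence concerns online convex optimization on a compact convex set $W\subset\R^n$. The learner plays $x_t\in W$ and receives a subgradient $g_t$ of a convex loss $f_t$ at $x_t$. Its regret is $\sup_{x\in W}\E\sum_t(f_t(x_t)-f_t(x))$. Let $w(S)=\E\sup_{x\in S}\ip{Z,x}$ denote Gaussian width.

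\begin{corollary}\label{cor:oco}
Suppose that $\E_t[g_tg_t^\top]\preceq\Sigma$ for a known matrix $\Sigma$. The minimax regret is at most $C\sqrt T\,w(\Sigma^{1/2}W)$ for every $T$, and at least $\frac16\sqrt T\,w(\Sigma^{1/2}W)$ for $T\ge n$.
\end{corollary}

The upper bound has no logarithmic factor and no condition relating $T$ to the dimension.

\paragraph{Computational aspects}
Finding $\nu$ is a convex program, solved once. Each round then takes $O(KN)$ operations.

\subsection{Adaptive Algorithm for Metric Moment Conditions}

Algorithm~\ref{alg} must be given the profile. Under Assumption~\ref{asp:met} the metric is enough. We apply Lemma~\ref{lem:net} at dyadic radii and run the parameter-free algorithm of \citet{SI26} at each net point. A single prior serves all values of $\epsilon$. The details are in Appendix~\ref{app:adapt}.

\begin{theorem}\label{thm:adapt}
There is an algorithm that is given only $d$ and $T$ and, for every $\epsilon$ and $\theta$ for which Assumption~\ref{asp:met} holds, satisfies
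\[
\Reg_T\le\frac C\epsilon\,(\theta T)^{\frac1{1+\epsilon}}\gamma_{\alpha,T}(d).
\]
If $\epsilon$ is also given, the factor $1/\epsilon$ can be removed. Hence the minimax regret under Assumption~\ref{asp:met} is $\asymp(\theta T)^{\frac1{1+\epsilon}}\gamma_{\alpha,T}(d)$.
\end{theorem}

For example, if $([K],d)$ lies in the unit ball of an $n$-dimensional norm, a mixture of uniform priors on dyadic nets gives $\gamma_{\alpha,T}\lesssim n^\alpha$. The dimension then replaces $\log K$.

\section{Conclusion}

For (Q1), the minimax regret is of order $\Gamma(\varphi^\xi)$ for every integrable reference vector. For (Q2), Algorithm~\ref{alg} attains this rate, with a high-probability guarantee as well. For (Q3), adaptation to $\epsilon$ and $\theta$ is possible on every finite metric space.

Our results concern the worst case over a class of loss processes, and the algorithms know the horizon and the profile or metric. We have not treated gap-dependent regret. A localized form of $\Gamma$ that describes best-of-both-worlds guarantees would be a natural next step.

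\appendix

\section{Lower Bounds}\label{app:low}

\subsection{Proof of Lemma~\ref{lem:HO}}

The argument is that of \citet{HO97}. Let $Y=\Phi_b(X)+Z$, and let $f_i$ be the density of $Y$ given $X=i$. Every conditional distribution $q$ satisfies $I(X;Y)\ge\E\log(q(X\mid Y)/\mu(X))$. Choose $q(i\mid y)\propto\mu(i)\sqrt{f_i(y)}$. By Jensen's inequality,
\[
I_b(\mu)\ge-\E\log\sum_j\mu(j)\sqrt{\frac{f_j(Y)}{f_X(Y)}}\ge-\sum_i\mu(i)\log\sum_j\mu(j)\int\sqrt{f_if_j}.
\]
By \eqref{eq:Phi}, $\int\sqrt{f_if_j}=e^{-\|\Phi_b(i)-\Phi_b(j)\|^2/8}\le e^{-\varphi_b(i,j)/16}$. Concavity of $x\mapsto x^{1/16}$ then gives $I_b(\mu)\ge\frac1{16}\sum_i\mu(i)F_b(i,\mu)$. Integrate over $b$. \qed

\subsection{Proof of Lemma~\ref{lem:tilt}}

Fix $\mu$ and let $X\sim\mu$. We identify functions on $[K]\times\Omega$ with maps $[K]\to\mathcal E$. For such a map $v$, let
\[
G(v)=\sup\E\ip{g,v(X)},
\]
where the supremum is over all couplings of $X$ with a standard Gaussian vector $g$ of $\mathcal E$. The functional $G$ is finite, nonnegative and sublinear.

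Let $Z'$ be a standard Gaussian vector of $\mathcal E$, independent of $(X,Z)$. Put
\[
V_s=sv(X)+Z',\qquad m(s)=\E\|v(X)-\E[v(X)\mid V_s]\|^2 .
\]
The function $m$ is bounded and nonincreasing. The I--MMSE identity of \citet{GSV05} states that $I(X;V_s)=\int_0^sr\,m(r)\dd r$. By Tonelli's theorem,
\begin{equation}\label{eq:immse}
\int_0^\infty I(X;V_{1/b})\dd b=\int_0^\infty\frac{I(X;V_s)}{s^2}\dd s=\int_0^\infty m(s)\dd s .
\end{equation}

\begin{lemma}\label{lem:area}
$\int_0^\infty m(s)\dd s\le2G(v)$.
\end{lemma}
\begin{proof}
Define
\[
W(s)=\sup\E\Big[\ip{Z',v(X')}-\frac s2\|v(X')-v(X)\|^2\Big],
\]
with the supremum over all $X'\sim\mu$ jointly distributed with $(X,Z')$. Then $W(0)\le G(v)$, and the choice $X'=X$ shows that $W(s)\ge0$.

The objective equals $\E\ip{V_s,v(X')}-s\E\|v(X)\|^2$, which depends only on the law of $(V_s,X')$. We may therefore restrict the supremum to those $X'$ that are independent of $X$ given $V_s$. Such $X'$ satisfy $\E\|v(X')-v(X)\|^2\ge m(s)$. Using them as candidates for $W(s')$ gives
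\[
W(s')\ge W(s)+(s-s')\,m(s)/2\qquad(0\le s'<s).
\]
Hence $\sum_{k\ge1}\eta\,m(k\eta)\le2G(v)$ for every $\eta>0$. Let $\eta\to0$.
\end{proof}

\begin{lemma}\label{lem:dec}
If $\xi_\omega(i)=u(i,\omega)+v(i,\omega)$ for all $\omega$ and all $i$ in the support of $\mu$, then $\Psi(\mu)\le3T\,\E|u(X,\omega)|+5G(v)$.
\end{lemma}
\begin{proof}
Let $Y=\Phi_b(X)+Z$ and $V=V_{1/b}$. Let $X'$ be a conditionally independent copy of $X$ given $V$. Comparing the law of $Y$ with a unit Gaussian centered at $\E[\Phi_b(X)\mid V]$ gives
\[
I(X;Y\mid V)\le\tfrac12\E\|\Phi_b(X)-\E[\Phi_b(X)\mid V]\|^2=\tfrac14\E\|\Phi_b(X)-\Phi_b(X')\|^2\le\tfrac14\E\varphi_b(X,X').
\]
We have $\E\|v(X)-v(X')\|^2=2m(1/b)$ and $(x+y+z)^2\wedge1\le3(x^2\wedge1)+3(y^2\wedge1)+3z^2$. Therefore
\[
I_b(\mu)\le I(X;V)+I(X;Y\mid V)\le I(X;V_{1/b})+\frac{3T}2\,\E\Big[\frac{u(X,\omega)^2}{b^2}\wedge1\Big]+\frac{3\,m(1/b)}{2b^2}.
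\]
By \eqref{eq:id} and \eqref{eq:immse}, the right side integrates to $3T\,\E|u(X,\omega)|+\frac52\int_0^\infty m(s)\dd s$. Apply Lemma~\ref{lem:area}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
On the finite-dimensional space of maps $f\colon\operatorname{supp}\mu\to\mathcal E$, define the sublinear functional
\[
\mathcal N(f)=\inf_{f=u+v}\big\{T\,\E|u(X,\omega)|+G(v)\big\}.
\]
By the Hahn--Banach theorem there is a linear functional $L\le\mathcal N$ with $L(\xi)=\mathcal N(\xi)$. Write
\[
L(f)=\E\ip{h(X),f(X)}=T\,\E[h(X,\omega)f(X,\omega)],
\]
and set $h=0$ outside the support of $\mu$. Since $L(f)\le T\,\E|f(X,\omega)|$ for all $f$, we have $|h|\le1$.

Lemma~\ref{lem:dec} gives (ii). If $v(i)$ does not depend on $i$, then $L(\pm v)\le G(\pm v)=0$, which gives (i).

For (iii), put $a(Y)=\E[h(X)\mid Y]$ and $v(i)=\E[a(Y)\mid X=i]$. Then
\[
\E\|a(Y)\|^2=L(v)\le G(v).
\]
Take any coupling of $X$ with $g$, and generate $Y$ from $X$ conditionally independently of $g$. A law with mean $x$ has relative entropy at least $\|x\|^2/2$ with respect to the standard Gaussian law. So $\E\|\E[g\mid Y]\|^2\le2I(g;Y)\le2I(X;Y)$, by data processing. Hence
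\[
\E\ip{g,v(X)}=\E\ip{\E[g\mid Y],a(Y)}\le\sqrt{2I(X;Y)\,\E\|a(Y)\|^2}.
\]
The right side therefore bounds $G(v)$, and (iii) follows.
\end{proof}

\subsection{General Reference Vectors}\label{app:gen}

Let $\xi$ be integrable, and let $\xi'$ be its conditional expectation given a finite partition of $\R^K$. The partition can be chosen to make $\E\|\xi-\xi'\|_1$ arbitrarily small.

Run the construction of Section~\ref{sec:lower} for $\xi'$, with $\omega_t$ the cell containing $\xi_t$, but use the losses $\ell_t=-\sigma_t\xi_t$. The signs depend on the vectors $\xi_t$ only through their cells. So the posteriors and the conditional mean losses are unchanged, and we obtain the lower bound $\bar\Gamma'(\mu)/320$, where primes refer to $\xi'$.

We have $|F_b(i,\mu)-F'_b(i,\mu)|\le\sum_j|\varphi_b(i,j)-\varphi'_b(i,j)|$. By \eqref{eq:id} and monotonicity in $|u|$,
\[
\int_0^\infty\Big|\Big(\frac{u^2}{b^2}\wedge1\Big)-\Big(\frac{u'^2}{b^2}\wedge1\Big)\Big|\dd b\le2|u-u'| .
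\]
Thus $\bar\Gamma'(\mu)\to\bar\Gamma(\mu)$ as $\xi'\to\xi$ in $L^1$. This completes the proof of Theorem~\ref{thm:low} and of \eqref{eq:rad}.

\subsection{Proof of Theorem~\ref{thm:metlow}}\label{app:metlow}

By scaling, assume $\theta=1$. Write $\mathcal V$ for the minimax regret and $\gamma=\gamma_{\alpha,T}(d)$. Call $\xi$ \emph{admissible} if $\|\xi(i)-\xi(j)\|_{L^{1+\epsilon}}\le d(i,j)$ for all $i,j$. Sign instances of an admissible vector satisfy Assumption~\ref{asp:met}.

\paragraph{Two experts}
Let $i_0$ be an endpoint of a diameter. Put $\xi(i)=s\,d(i,i_0)$, where $s=T^{1-\alpha}$ with probability $1/T$ and $s=0$ otherwise. This vector is admissible and has $D_1\ge T^{1-\alpha}\bar d$. By Lemma~\ref{lem:two} and Theorem~\ref{thm:low},
\begin{equation}\label{eq:diam}
\mathcal V\gtrsim T^{1-\alpha}\bar d .
\end{equation}

\paragraph{A skeleton}
Each $\mathcal J(i,\cdot)$ is continuous. Apply Kakutani's theorem to $\mu\mapsto\arg\max_{\mu'}\sum_i\mu'(i)\mathcal J(i,\mu)$. It gives $\mu$ with $\mathcal J(i,\mu)=\max_j\mathcal J(j,\mu)\ge\gamma$ for all $i\in\operatorname{supp}\mu$.

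We use Theorem~1.1 of \citet{MN13} with exponent $1/2$. It provides a universal $A\ge1$, a set $S\subseteq[K]$, an ultrametric $d'$ on $S$ with $d\le d'\le Ad$, and a probability measure $\nu$ on $S$ such that
\[
\nu(B(i,r))\le\mu(B(i,Ar))^{1/2}\qquad(i\in[K],\ r\ge0).
\]
We may assume $S=\operatorname{supp}\nu$. The case $r=0$ then gives $S\subseteq\operatorname{supp}\mu$.

Let $r_n=A\bar d\,2^{-n}$. For $n\ge1$, partition $S$ into closed $d'$-balls of radius $r_n$, called cells of level $n$. Cells of different levels are treated as distinct. Each cell of level $n$ has $d$-diameter at most $r_n$, and two such cells are more than $r_n/A$ apart.

For a cell $E$, let $H_E=T\wedge\log(1/\nu(E))$. For $i\in S$, let $H_n(i)$ be this value for the level-$n$ cell containing $i$. Then $2H_n(i)\ge T\wedge\log(1/\mu(B(i,Ar_n)))$. Splitting the integral $\mathcal J(i,\mu)$ at the points $Ar_n$ gives $\gamma\le2A\sum_{n\ge1}r_nH_n(i)^\alpha$. Since $\sum_{n\ge1}r_n=A\bar d$,
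\begin{equation}\label{eq:skel}
\sum_{n:\,H_n(i)\ge1}r_nH_n(i)^\alpha\ge\frac\gamma{2A}-A\bar d\qquad(i\in S).
\end{equation}

\paragraph{The reference vector}
Let $a_n=r_n/(8A)$ and $\chi_n(x)=a_n\wedge(2a_n-x)_+$. For a cell $E$ of level $n$, put $f_E(i)=\chi_n(d(i,E))$. We claim that
\begin{equation}\label{eq:lip}
\sum_E|f_E(i)-f_E(j)|\le2d(i,j)\qquad(i,j\in[K]).
\end{equation}
At level $n$, the supports of the functions $f_E$ are more than $4a_n$ apart, and the functions sum to $\chi_n(d(\cdot,S))$. If $i$ and $j$ lie in different supports, the level contributes at most $2a_n$, and $4a_n<d(i,j)$. Such levels contribute at most $d(i,j)$ in total.

Any other level contributes $|\chi_n(d(i,S))-\chi_n(d(j,S))|$. The function $\chi_n$ is $1$-Lipschitz and varies only on $[a_n,2a_n]$, and these intervals do not overlap. So these levels also contribute at most $d(i,j)$, which proves \eqref{eq:lip}.

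Let the variables $s_E$ be independent and symmetric. If $H_E<1$, put $s_E=0$. Otherwise let $|s_E|=(T/H_E)^{1-\alpha}$ with probability $H_E/T$, and $s_E=0$ with the remaining probability. Then $\E|s_E|^{1+\epsilon}\le1$. The series $\xi=\frac12\sum_Es_Ef_E$ converges in $L^{1+\epsilon}$, and $\xi$ is admissible by \eqref{eq:lip} and Minkowski's inequality.

\paragraph{Its complexity}
Fix $i\in S$ and $n$ with $H=H_n(i)\ge1$. Let $E$ be the level-$n$ cell containing $i$, and put $\tau_n=\frac12a_n(T/H)^{1-\alpha}$.

For $j\in S\setminus E$, the difference $\xi(i)-\xi(j)$ is $a_ns_E/2$ plus an independent variable. By symmetry, its absolute value is at least $\tau_n$ with probability at least $H/(2T)$. So $\varphi^\xi_b(i,j)\ge H/2$ for $b\le\tau_n$. Since $\nu(E)\le e^{-H}$, for such $b$ we have
\[
e^{-F_b(i,\nu)}\le e^{-H}+(1-e^{-H})e^{-H/2}\le e^{-H/4}.
\]
The last step is the inequality $y+y^3-y^5\le1$ for $y=e^{-H/4}$, which holds because $y\le0.8$ and $y^3-y^5\le0.2$.

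As $H_n(i)$ is nondecreasing in $n$, we have $\tau_{n+1}\le\tau_n/2$. Therefore
\[
\int_0^\infty F_b(i,\nu)\dd b\ge\sum_{n:\,H_n(i)\ge1}\frac{\tau_nH_n(i)}8=\frac{T^{1-\alpha}}{128A}\sum_{n:\,H_n(i)\ge1}r_nH_n(i)^\alpha .
\]
Apply Theorem~\ref{thm:low} with the prior $\nu$. Together with \eqref{eq:skel}, it gives $T^{1-\alpha}\gamma\lesssim\mathcal V+T^{1-\alpha}\bar d$. Now use \eqref{eq:diam}. \qed

\section{Details of Algorithms}

\subsection{Proof of Theorem~\ref{thm:up}}\label{app:up}

We first bound the cost of a chain. Since $b_0\Lambda=2M>D_\Lambda$, we have $\varphi_{b_0}(i,1)<\Lambda$. Hence
\begin{equation}\label{eq:top}
b_0\varphi_{b_0}(i,1)+\int_{b_0}^\infty\varphi_b(i,1)\dd b\le D_\Lambda\le M .
\end{equation}
Monotonicity of $F_b$ and $b_0\le2M$ give $\sum_{n=1}^{N-1}b_n\rho_n(i)\le2\Gamma(\varphi)+b_0\log2\le4M$. Also $b_N\log K\le b_0$. Therefore
\begin{equation}\label{eq:cost}
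\sum_{n=1}^Nb_n\rho_n(c_n(i))\le6M,\qquad\sum_{n=0}^Nb_n\varphi_{b_n}(i,c_n(i))\le17M .
\end{equation}
Define $Q_t(i)=\sum_{n=1}^Nz_{t,n}(i)^2/b_n$ and the clipping residual $e_t(i)=\ell_t(i)-\ell_t(1)-\tilde\ell_t(i)$.

\begin{lemma}\label{lem:clip}
Under Assumption~\ref{asp:dom}, $\E_t[Q_t(i)+|e_t(i)|]\le CM/T$ for all $t$ and $i$.
\end{lemma}
\begin{proof}
Put $\delta_n=|\ell_t(i)-\ell_t(c_n(i))|$ and $a_n=(\delta_n^2/b_n^2)\wedge1$. We have $|z_{t,n}(i)|\le(\delta_n+\delta_{n-1})\wedge3b_n$, so $z_{t,n}(i)^2\le9b_n^2(a_n+a_{n-1})$. Thus $Q_t(i)\le14\sum_{n=0}^Nb_na_n$.

If $\delta_n\le b_n$ for all $n$, nothing is clipped and $e_t(i)=0$. Otherwise let $k$ be the first index with $\delta_k>b_k$, so that $a_k=1$. If $k\ge1$, the increments before level $k$ are not clipped, and $|e_t(i)|\le\delta_{k-1}+\sum_{n\ge k}3b_n\le8b_k$. If $k=0$, then $|e_t(i)|\le\delta_0+3b_0$. In all cases,
\[
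|e_t(i)|\le(\delta_0-b_0)_++8\sum_{n=0}^Nb_na_n .
\]
By \eqref{eq:cost}, $\E_t\sum_nb_na_n\le17M/T$. By \eqref{eq:top}, $\E_t(\delta_0-b_0)_+=\int_{b_0}^\infty\PP_t(\delta_0>b)\dd b\le M/T$.
\end{proof}

\begin{lemma}\label{lem:nest}
For every loss sequence and every $i$,
\[
\sum_{t=1}^T\big(\ip{p_t,\tilde\ell_t-4Q_t}-\tilde\ell_t(i)\big)\le144M .
\]
\end{lemma}
\begin{proof}
Fix $t$. Let $A_0,\dots,A_N$ be the random path in the definition of $p_t$. Expectations and $L^2$ norms in this proof refer to that path alone. Write $z_n=z_{t,n}(A_N)$, which is a function of $A_n$, and set
\[
S_n=U_t(A_n)-U_{t-1}(A_n)-\sum_{k=1}^nz_k,\qquad Y_n=z_n+S_n .
\]
The update gives $S_N=0$ and $S_{n-1}=-\beta_n\log\E[e^{-Y_n/\beta_n}\mid A_{n-1}]$. By downward induction, $|S_n|\le3b_n$ and $|Y_n|\le6b_n=\beta_n/4$. Jensen's inequality and $e^{-y}\le1-y+y^2$ for $|y|\le1$ give
\begin{equation}\label{eq:mix}
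0\le\E[Y_n\mid A_{n-1}]-S_{n-1}\le\E[Y_n^2\mid A_{n-1}]/\beta_n .
\end{equation}
In particular, $|S_{n-1}|\le\frac54\E[|Y_n|\mid A_{n-1}]$. So $\|Y_n\|_2\le\|z_n\|_2+\frac54\|Y_{n+1}\|_2$, where $Y_{N+1}=0$.

Let $y^2=\sum_n\|Y_n\|_2^2/b_n$. The triangle inequality yields $y\le\ip{p_t,Q_t}^{1/2}+\frac5{4\sqrt2}\,y$, and hence $y^2\le81\ip{p_t,Q_t}$. Taking expectations in \eqref{eq:mix} and summing over $n$, we obtain
\[
U_t(A_0)-U_{t-1}(A_0)=S_0\ge\ip{p_t,\tilde\ell_t}-y^2/24\ge\ip{p_t,\tilde\ell_t-4Q_t}.
\]
Sum this over $t$. On the other hand, keeping only the path to $i$ in the definition of $U_T$ gives
\[
U_T(A_0)\le\sum_{t=1}^T\tilde\ell_t(i)+\sum_{n=1}^N\beta_n\rho_n(c_n(i)).
\]
The claim follows from \eqref{eq:cost}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Let $W_t$ be the $t$th summand in Lemma~\ref{lem:nest}. Then
\[
r_t(i)=W_t+4\ip{p_t,Q_t}+\ip{p_t,e_t}-e_t(i).
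\]
Since $p_t$ is $\mathcal F_{t-1}$-measurable, Lemma~\ref{lem:clip} gives $\E_tr_t(i)\le\E_tW_t+CM/T$. Lemma~\ref{lem:nest} then gives $\Reg_T\le CM$. For $\Lambda=1$, we have $M\le7\Gamma(\varphi)$ by Lemma~\ref{lem:two}.

For the second claim, note that $|\tilde\ell_t|\le3b_0$, $Q_t\le9b_0$ and $\tilde\ell_t^{\,2}\le b_0Q_t$ hold coordinatewise. Hence $|W_t|\le42b_0$ and $\E_tW_t^2\le Cb_0M/T$. With $\eta=1/(42b_0)$, the process
\[
\exp\sum_{s\le t}\big(\eta(\E_sW_s-W_s)-\eta^2\E_sW_s^2\big)
\]
is a supermartingale. By Markov's inequality, with probability at least $1-e^{-\Lambda}$,
\[
\sum_t\E_tW_t\le\sum_tW_t+\eta\sum_t\E_tW_t^2+42b_0\Lambda\le CM .\qedhere
\]
\end{proof}

\subsection{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:marg}]
We may assume $R^*>0$. Let $\xi$ have independent symmetric coordinates, with $|\xi(i)|$ distributed as $\zeta_i$, and let $\varphi=\varphi^\xi$. For $i\ne j$,
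\[
\tfrac12\psi_b(i)\le\varphi_b(i,j)\le2\psi_b(i)+2\psi_b(j).
\]
The class contains the sign instances of $\xi$, and each of its members satisfies Assumption~\ref{asp:dom} with the profile $8\varphi$. So its minimax regret is $\asymp\Gamma(\varphi)$. It remains to compare $\Gamma(\varphi)$ with $R^*$.

Let $\nu$ attain $\Gamma(\varphi)$. From $e^{-F_b(i,\nu)}\le\nu(i)+e^{-\psi_b(i)/2}$, treating the cases $\psi_b(i)\ge1$ and $\psi_b(i)<1$ separately, we get
\[
\psi_b(i)\wedge\Big(1+\log\frac1{\nu(i)}\Big)\le2F_b(i,\nu)+3(\psi_b(i)\wedge1).
\]
Hence $R^*\le2\Gamma(\varphi)+6D_1\le38\Gamma(\varphi)$.

Conversely, let $\nu$ attain $R^*$ and put $\Lambda_i=1+\log(1/\nu(i))\in[1,\infty]$. Let $k$ maximize $\Lambda_k$, and let $\nu'$ be the average of $\nu$ and the point mass at $k$. Then
\[
F_b(i,\nu')\le\Lambda_i\wedge(1+\varphi_b(i,k))\le1+2(\psi_b(i)\wedge\Lambda_i)+2(\psi_b(k)\wedge\Lambda_k).
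\]
Over $b\le2R^*$ this integrates to at most $6R^*$. For $b\ge2R^*$, every $\psi_b(j)$ is less than $1$, so $\int_{2R^*}^\infty\psi_b(j)\dd b\le R^*$. Since $F_b(i,\nu')\le\sum_j\nu'(j)\varphi_b(i,j)$, this range contributes at most $4R^*$. Thus $\Gamma(\varphi)\le10R^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oco}]
Write $w=w(\Sigma^{1/2}W)$ and $d(x,y)=\|\Sigma^{1/2}(x-y)\|$. We may assume $w>0$. Take as experts a finite $(w/\sqrt T)$-net of $(W,d)$. Give expert $x$ the loss $\ip{g_t,x}$, and let $x_t$ be the mean of $p_t$. By convexity, the regret on $W$ exceeds the regret against the experts by at most $\sqrt T\,w$.

Let $\xi(x)=\ip{Z,\Sigma^{1/2}x}$. By Jensen's inequality and $\E[Z(1)^2\wedge1]\ge1/2$,
\[
T\,\E_t\Big[\frac{\ip{g_t,x-y}^2}{b^2}\wedge1\Big]\le T\Big(\frac{d(x,y)^2}{b^2}\wedge1\Big)\le2\varphi^\xi_b(x,y).
\]
By \eqref{eq:rad}, $\Gamma(\varphi^\xi)\le320\sqrt T\,w$. Theorem~\ref{thm:up} now gives the upper bound.

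The lower bound is a standard Gaussian shift argument. Let $X$ be uniform on the unit sphere and let $a=\frac12\sqrt{n/T}\le\frac12$. Use linear losses with $g_t=-\Sigma^{1/2}(aX+Z_t)/\sqrt2$, where the $Z_t$ are independent standard Gaussian vectors. For each value of $X$, the moment condition holds.

Let $\hat X_t$ be the posterior mean of $X$ given $(aX+Z_s)_{s<t}$. These observations carry at most $Ta^2/2=n/8$ nats of information about $X$. Since $\E e^{\ip{\lambda,X}}\le e^{\|\lambda\|^2/(2n)}$, the variational formula for relative entropy gives $\E\|\hat X_t\|^2\le\frac2n\cdot\frac n8=\frac14$.

Put $\bar w=\E\sup_{x\in W}\ip{X,\Sigma^{1/2}x}$, so that $\bar w\ge w/\sqrt n$. The law of $\hat X_t$ is rotation invariant, and hence
\[
\E\ip{X,\Sigma^{1/2}x_t}\le\E\sup_{x\in W}\ip{\hat X_t,\Sigma^{1/2}x}=\bar w\,\E\|\hat X_t\|\le\bar w/2 .
\]
Averaged over $X$, the regret is at least $Ta\bar w/(2\sqrt2)\ge\sqrt T\,w/6$.
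\end{proof}

\subsection{Proof of Theorem~\ref{thm:adapt}}\label{app:adapt}

We use the following result of \citet[Section~5.2]{SI26}. Suppose that $k$ experts have losses with conditional $(1+\epsilon)$-moments at most $\theta'$. Then their Adaptive Heavy-Tailed FTRL, which is given only $k$, has regret at most $C(\theta'T)^{1-\alpha}(1+\log k)^\alpha$. The explicit constants in their proof are bounded uniformly in $\epsilon$. The algorithm depends only on instantaneous regrets, so it is enough that the moment bound holds after a common shift of the losses.

\paragraph{Weighted experts}
Suppose that finitely many experts $j$ satisfy the same moment bound and carry numbers $\rho(j)$ with $\sum_je^{-\rho(j)}\le1$. Fix $a\ge2$. For $m\ge0$, the set $E_m=\{j:\rho(j)\le a^m\}$ has at most $e^{a^m}$ elements.

Let learner $\mathcal L_m$ run the FTRL algorithm on $E_m\cup\{\mathcal L_{m+1}\}$. At the first $m$ for which $E_m$ contains all experts, it uses $E_m$ alone. A learner with a single expert follows that expert.

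The first $m$ with $j\in E_m$ satisfies $a^m\le a(1+\rho(j))$. Summing a geometric series, the regret of $\mathcal L_0$ against $j$ is at most
\begin{equation}\label{eq:prior}
C\kappa(\theta'T)^{1-\alpha}(1+\rho(j))^\alpha,\qquad\kappa=\frac{a^\alpha}{1-a^{-\alpha}} .
\end{equation}
The choice $a=2$ gives $\kappa\le C/\epsilon$. If $\epsilon$ is known, the choice $a=2^{1/\alpha}$ gives $\kappa=4$.

\paragraph{Chaining}
Let $\nu$ be a prior with full support, and define
\[
\tilde{\mathcal J}_\alpha(i,\nu)=\int_0^{\bar d}\Big(1+\Big(T\wedge\log\frac1{\nu(B(i,r))}\Big)\Big)^\alpha\dd r .
\]
Put $r_n=2^{-n}\bar d$ and $\rho_n(i)=\log(1/\nu(B(i,r_n)))$. Lemma~\ref{lem:net} gives maps $c_n$ with $d(i,c_n(i))\le2r_n$. The map $c_0$ constructed there is constant, and $c_N$ is the identity for $N$ large enough.

Create a learner $(n,k)$ for each $n\le N$ and $k\in c_n([K])$. Learner $(N,k)$ always plays expert $k$. For $n<N$, learner $(n,k)$ runs the weighted-experts scheme on the learners $(n+1,k')$ with $d(k,k')\le3r_n$, using the numbers $\rho_{n+1}(k')$. We play the prediction of the learner at level $0$.

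By induction, the prediction of $(n,k)$ is supported in $B(k,6r_n)$. After subtracting $\ell_t(k)$, the losses it receives have conditional moments at most $\theta(6r_n)^{1+\epsilon}$, by Jensen's inequality. Since $d(c_n(i),c_{n+1}(i))\le3r_n$, bound \eqref{eq:prior} shows that the regret of $(n,c_n(i))$ against $(n+1,c_{n+1}(i))$ is at most
\[
C\kappa(\theta T)^{1-\alpha}r_n(1+\rho_{n+1}(i))^\alpha .
\]
Follow this chain until level $N$, or until the first $n$ with $\rho_{n+1}(i)>T$. In the second case, the prediction of $(n,c_n(i))$ is supported in $B(i,8r_n)$. Its regret against $i$ is then at most $8r_n\theta^{1-\alpha}T=8r_n(\theta T)^{1-\alpha}T^\alpha$. In both cases,
\begin{equation}\label{eq:chain}
\E\sum_tr_t(i)\le C\kappa(\theta T)^{1-\alpha}\sum_{n\ge0}r_n\big(1+(T\wedge\rho_{n+1}(i))\big)^\alpha\le4C\kappa(\theta T)^{1-\alpha}\tilde{\mathcal J}_\alpha(i,\nu).
\end{equation}

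\paragraph{One prior for all $\epsilon$}
Let $\tilde\gamma_\alpha=\min_\nu\max_i\tilde{\mathcal J}_\alpha(i,\nu)$. This is continuous and nondecreasing in $\alpha\in[0,1/2]$, and $\tilde\gamma_0=\bar d$.

The open balls of radius $\bar d/2$ about the two endpoints of a diameter are disjoint, so one of them has mass at most $1/2$. Hence $\bar d\le3\gamma_{\alpha,T}(d)$, and
\[
\tilde\gamma_\alpha\le\bar d+\gamma_{\alpha,T}(d)\le4\gamma_{\alpha,T}(d).
\]

For $m\ge1$, let $\alpha_m$ be the largest $\alpha\in[0,1/2]$ with $\tilde\gamma_\alpha\le2^m\bar d$, and let $\nu_m$ attain $\tilde\gamma_{\alpha_m}$. Let $\nu_0$ be uniform, and put $\nu=\sum_{m\ge0}2^{-m-1}\nu_m$. This prior depends only on $d$ and $T$.

Given $\alpha$, let $m\ge1$ be the least index with $\alpha\le\alpha_m$. Then $\tilde\gamma_\alpha\ge2^{m-1}\bar d$. By subadditivity of $x\mapsto x^\alpha$,
\[
\tilde{\mathcal J}_\alpha(i,\nu)\le\tilde{\mathcal J}_{\alpha_m}(i,\nu_m)+(m+1)\bar d\le2^{m+1}\bar d\le4\tilde\gamma_\alpha\le16\gamma_{\alpha,T}(d).
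\]
Substituting this into \eqref{eq:chain} proves both upper bounds. Theorem~\ref{thm:metlow} gives the matching lower bound. \qed

\end{document}
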